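# Exact Conditions for Bounded Regret in Bandit Problems with Arbitrary Side Observations

Claude

*Autonomous unpublished manuscript*

***Abstract*— Side observations can remove the logarithmic cost of exploration in a bandit problem. We determine exactly when they do, and the order of the cost when they do not. The set of configurations is arbitrary. The side observations take finitely many values and may have any law, including one that depends on the configuration. Rewards come from a regular exponential family, and best arms are unique. Consider a Bayesian observer who sees the rewards of the best arms, and sum over time its posterior probability that the current arm is not best. We prove that, up to constants, the optimal inferior sampling time is the expected logarithm of one plus this sum, at every horizon. A necessary and sufficient condition for bounded regret follows. For countable families it reduces to a logarithmic moment test on series of likelihood ratios. In a Gaussian example the test locates a threshold in the second-order term of the arrival rate. Just above it, bounded regret is achievable although the myopic rule has polynomial regret.**

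## I. INTRODUCTION

In the classical bandit problem, a rule that performs well under every configuration must sample inferior arms on the order of $\log t$ times by time $t$ [1]. Woodroofe [2] showed that a side observation $X_t$, seen before each decision, can change the problem substantially. An arm that is inferior for one value of $X_t$ may be best for another, and it can then be studied at no cost.

Wang, Kulkarni and Poor [3], [4] asked which property of $\{X_\tau\}$ produces this benefit. They obtained bounded expected inferior sampling time in two situations. In the first, $\{X_\tau\}$ itself identifies the configuration with summable error probabilities. In the second, it is evenly distributed and changes the best arm. Their necessary condition is far weaker: each value must appear with positive probability.

Much is known about bounded regret in stationary problems, including finite and structured families [5], [6], linear models with i.i.d. contexts [7], [8], and free samples arriving at a constant rate [9]. The success of the myopic rule is characterized for stationary models in [10], [11]. Asymptotic optimality in the sense of [12] determines regret only up to $o(\log t)$, so it does not separate bounded from slowly growing regret.

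The closest work is that of Gur and Momeni [13]. They consider independent arms with auxiliary samples arriving at arbitrary times. Their minimax bounds are built from terms $\log\sum_{\tau\le t}\exp(-c\,n_\tau)$, where $n_\tau$ counts the auxiliary samples of an arm. Our formula also has the form of a logarithm of a sum. It uses the actual random evidence in place of $c\,n_\tau$, with the expectation outside the logarithm. Section VII-B shows that no choice of $c$ would give an exact test in our setting. In addition, our free samples are rewards, so a rule forfeits one whenever it explores.

We introduce the *accumulated doubt* $D_t$ and prove the following.

1) **Optimal order:** For every prior, side observation law and horizon, the optimal inferior sampling time is governed by $\mathsf E\log(1+D_t)$. The constants do not depend on the side observation law or on the number of configurations.

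2) **Bounded regret:** We give a necessary and sufficient condition for one rule to have bounded expected inferior sampling time under all configurations. The four cases of [3] need not be distinguished.

3) **A pairwise test:** For countable families, the condition is that $\mathsf E_\theta\log(1+\sum_\tau L_\tau)<\infty$ for every pair $\theta,\lambda$. Here $L_\tau$ is the likelihood ratio of $\lambda$ to $\theta$ along the policy optimal for $\theta$. The sum runs over the times at which their best arms differ.

Sections II and III describe the model and the doubt. The lower bound is proved in Section IV and matched in Section V. Section VI derives the exact conditions, and Section VII evaluates them for three kinds of side observations.

## II. GENERAL FORMULATION

There are $K\ge2$ arms and a set $\Theta$ of configurations, with no structure assumed. A configuration $\theta$ specifies the law $G_\theta$ of the whole sequence $\{X_\tau\}$, which takes values in $\mathbf X$. It also specifies a number $\eta_\theta(x,i)$ for each value $x$ and arm $i$.

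Given $\theta$ and $\{X_\tau\}$, the rewards $Y_t^i$ are independent. The density of $Y^i_t$ with respect to a fixed $\sigma$-finite measure $\nu$ is $\exp(\eta y-\psi(\eta))$, where $\eta=\eta_\theta(X_t,i)$. Its mean is denoted by $\mu_\theta(X_t,i)$.

A rule, possibly randomized, chooses $\phi_t$ from $X_1,\dots,X_t$ and its past arms and rewards, and then sees $Y_t^{\phi_t}$. It knows the family but not $\theta$. Three regularity conditions hold throughout.

- *R1:* $\mathbf X$ is finite.
- *R2:* The exponential family is nondegenerate. All $\eta_\theta(x,i)$ lie in a compact interval $J$, of length $b$, interior to the natural parameter space. A sum $S$ of $n$ i.i.d. rewards satisfies $d_{TV}(S,S+z)\le c|z|/\sqrt n$ for all integers $z$, uniformly on $J$.
- *R3:* For every $\theta$ and $x$, the best arm $M_\theta(x)$ is unique.

The shift bound in *R2* holds for Bernoulli, Poisson and fixed-variance Gaussian rewards. In each case $S$ has a unimodal density or mass function of height $O(n^{-1/2})$.

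Let $\Delta_\theta>0$ be the minimum of $1$ and all gaps $\mu_\theta(x,M_\theta(x))-\mu_\theta(x,i)$ with $i\ne M_\theta(x)$. We allow $\inf_\theta\Delta_\theta=0$. The inferior sampling time is
$$T_{inf}(t):=\sum_{\tau\le t}1\{\phi_\tau\ne M_\theta(X_\tau)\},\qquad t\le\infty .$$
Under each $\theta$, its expectation and the regret agree up to constant factors. We say that *bounded regret is achievable* if one rule has $\mathsf E_\theta T_{inf}(\infty)<\infty$ for all $\theta\in\Theta$.

Constants $c$ depend only on $(\nu,J)$. Constants $C$ may also depend on $K$ and $|\mathbf X|$. Both may change from line to line.

The averages $\bar Y_k$ of i.i.d. rewards form a reversed martingale. Chernoff's bound and the maximal inequality therefore give $c_0\in(0,1]$, depending only on $(\nu,J)$, such that
$$\mathsf P\Big(\sup_{k\ge n}|\bar Y_k-\mu|\ge\epsilon\Big)\le2e^{-c_0n\epsilon^2},\qquad 0<\epsilon\le1. \tag{1}$$

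## III. THE ESSENTIAL QUANTITY

A *policy* is a map $\pi:\mathbf X\to\{1,\dots,K\}$. Its *record* at time $t$ is
$$Z_t^\pi:=\big(X_1,\dots,X_t,\ Y_1^{\pi(X_1)},\dots,Y_{t-1}^{\pi(X_{t-1})}\big).$$
A *prior* $w$ is a probability on $\Theta$ with countable support. Under $\mathsf P_w$, the configuration $\theta$ is drawn from $w$.

*Definition 3.1 (Accumulated Doubt):* For a fixed policy $\pi$, let
$$p_t^\pi:=\mathsf P_w\big(M_\theta(X_t)\ne\pi(X_t)\mid Z_t^\pi\big).$$
Define
$$D_t:=\sum_{\tau\le t}p_\tau^{M_\theta},\qquad \Phi_t(w):=\mathsf E_w\log(1+D_t).$$

The posterior is computed for fixed $\pi$, and $M_\theta$ is substituted afterwards. Thus the observer watches the optimal policy without being told that it is optimal. No allocation rule enters the definition.

We will need an explicit form of $p_t^\pi$. Let $n_t(x)$ count the times $\tau<t$ with $X_\tau=x$, and let $S_t^\pi(x)$ be the sum of $Y_\tau^{\pi(x)}$ over those times. Write $\eta^\pi_\lambda(x):=\eta_\lambda(x,\pi(x))$. For $s\in\mathbf R^{\mathbf X}$, give $\lambda$ a probability proportional to
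$$w(\lambda)\,G_\lambda(X_1,\dots,X_t)\exp\Big(\eta_\lambda^\pi\cdot s-\sum_xn_t(x)\psi(\eta_\lambda^\pi(x))\Big). \tag{2}$$
Let $p_t^\pi(s)$ be the resulting mass of $\{\lambda:M_\lambda(X_t)\ne\pi(X_t)\}$. Then $p_t^\pi=p_t^\pi(S_t^\pi)$. Since $J$ has length $b$,
$$p_t^\pi(s+z)\le e^{b\|z\|_1}p_t^\pi(s). \tag{3}$$
Histories of probability zero under $\mathsf P_w$ are ignored.

## IV. LOWER BOUND

*Theorem 4.1:* For every rule, prior $w$ and $t\le\infty$,
$$\Phi_t(w)\le c\,\mathsf E_wT_{inf}(t).$$
Moreover, whenever $w(\theta)>0$,
$$\mathsf E_\theta\log(1+D_t)\le c\,\mathsf E_\theta T_{inf}(t)+\log\Big(1+\frac{\mathsf E_wT_{inf}(t)}{w(\theta)}\Big).$$

*Proof:* By monotone convergence we may take $t$ finite. Let $q_\tau$ be the posterior probability that $\phi_\tau$ is inferior, given $\phi_\tau$ and the history from which it was chosen. Put $Q:=\sum_{\tau\le t}q_\tau$, so that $\mathsf E_wQ=\mathsf E_wT_{inf}(t)$.

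As $\eta$ ranges over $J$, the log density at $y$ varies by at most $g(y):=b(|y|+\max_J|\psi'|)$. Set
$$\Omega:=\sum_{\tau\le t}1\{\phi_\tau\ne M_\theta(X_\tau)\}\Big(g(Y_\tau^{\phi_\tau})+g(Y_\tau^{M_\theta(X_\tau)})\Big).$$
The arm is chosen before the current rewards are seen, so $\mathsf E_\theta\Omega\le c\,\mathsf E_\theta T_{inf}(t)$.

Suppose $\phi_\tau=M_\theta(X_\tau)$. Then $q_\tau$ and $p_\tau^{M_\theta}$ are the masses of the same set under two posteriors. The rule's action probabilities cancel from its posterior. The two likelihoods therefore differ only in the reward factors at earlier inferior pulls. The logarithm of their quotient varies over $\lambda$ by at most $\Omega$, and so $p_\tau^{M_\theta}\le e^\Omega q_\tau$.

At all other times $p_\tau^{M_\theta}\le1$. Hence $D_t\le T_{inf}(t)+e^\Omega Q$, which gives
$$\log(1+D_t)\le T_{inf}(t)+\Omega+\log(1+Q).$$
The first claim follows from $\log(1+Q)\le Q$. The second follows from Jensen's inequality and $\mathsf E_\theta Q\le\mathsf E_wQ/w(\theta)$. ∎

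## V. TIGHTNESS

### A. Main Result

*Theorem 5.1:* For every prior $w$ there are a rule and a function $v\ge0$, with $\sum_\theta w(\theta)v(\theta)\le C$, such that
$$\mathsf E_\theta T_{inf}(t)\le\frac{cK|\mathbf X|}{\Delta_\theta^{2}}\,\mathsf E_\theta\log(1+D_t)+\frac{v(\theta)}{\Delta_\theta^{6}}$$
for all $\theta$ in the support of $w$ and all $t\le\infty$.

Since $D_t\le t$, the leading term is never worse than the classical one, up to a constant.

The scheme retests its choice whenever the accumulated doubt has squared. The main difficulty is that testing leaves holes in the record of the optimal policy. These holes raise the doubt, which causes further testing. Inequality (3) alone cannot control this feedback, because a lost reward may carry more information than a test sample. Lemma 5.3 provides the stronger estimate that is needed.

### B. Scheme of Testing on Demand

For each $x$ and $k\ge1$, *test* $(x,k)$ is a standard best-arm procedure in the manner of [14]. It uses successive appearances of $x$ to pull the $K$ arms in cycles, and it looks only at its own samples. After $n$ cycles, put
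$$\epsilon_n:=\sqrt{\frac{2^{k+1}+\log(4Kn^2)}{c_0n}}.$$
The test stops if $\epsilon_n\le1$ and one arm's average exceeds all the others by more than $2\epsilon_n$. It then outputs that arm.

Each time is either a *test time* or an *exploitation time*. A time $\tau$ is *missed for* $\pi$ unless it is an exploitation time with $\phi_\tau=\pi(X_\tau)$. Among the times $\tau<t$ with $X_\tau=x$, let $d_t^\pi(x)$ count the missed ones. Let $\hat S_t^\pi(x)$ be the sum of the rewards at the others.

With $\kappa^2:=8K|\mathbf X|\max_{\eta\in J}\mathsf E_\eta Y^2$, define
$$\bar p_t^\pi:=\sup\big\{p_t^\pi(s):\ |s(x)-\hat S_t^\pi(x)|\le\kappa\, d_t^\pi(x)\text{ for all }x\big\}, \tag{4}$$
$$\bar D_t^\pi(x):=\sum_{\tau\le t:\,X_\tau=x}\bar p_\tau^\pi .$$
These quantities are available before $\phi_t$ is chosen. When $X_t=x$, the scheme acts as follows.

- Step 1: If $x$ is new, start test $(x,1)$. If a test at $x$ is in progress, continue it.
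- Step 2: Otherwise, let $(x,k)$ be the last test at $x$, and let $i$ be its output. If $\min_{\pi:\pi(x)=i}\bar D_t^\pi(x)\le\exp(2^k)$, exploit by pulling $i$.
- Step 3: If this inequality fails, start test $(x,k+1)$.

When $G_\theta$ does not depend on $\theta$, it cancels from (2). The same scheme then serves every side observation process, without knowledge of its law.

### C. Test Lengths and Exploitation Errors

We realize the scheme on a convenient probability space. Given $\theta$, draw $\{X_\tau\}$ and, independently, the following independent lists of i.i.d. rewards with the appropriate laws:

- a test list for each $(x,k,i)$;
- an exploitation list for each $(x,i)$;
- a dummy list for each $(x,i)$.

The scheme reads its rewards from the first two kinds of list. Define $Y_t^i$ to be the reward received if $t$ is an exploitation time with $\phi_t=i$. Otherwise define it to be the next unused entry of dummy list $(X_t,i)$.

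Condition on $\theta$, $\{X_\tau\}$ and the test lists. At each time, $(Y_t^i)_i$ consists of distinct unused entries selected on the basis of the past. By induction, these variables are independent with the laws of Section II. Consequently, records and doubts computed from them have the correct law. Also, given $\theta$, the pair $(X,Y)$ is independent of the test lists.

Let $\Gamma$ be the supremum of the absolute averages of initial segments of the dummy lists. Then
$$|S_t^\pi(x)-\hat S_t^\pi(x)|\le\Gamma\, d_t^\pi(x). \tag{5}$$
Doob's $L^2$ inequality gives $\mathsf E_\theta\Gamma^2\le\kappa^2/2$, and hence $\mathsf P_\theta(\Gamma\le\kappa)\ge1/2$. Given $\theta$, the variable $\Gamma$ is independent of the test lists and the whole run of the scheme.

The test lists determine the output and the number of pulls $T_{x,k}$ of each test, whether or not it is ever run. Write $\Delta=\Delta_\theta$ and $a:=65K/(c_0\Delta^2)$, and put
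$$\Xi_x:=4a+\sum_k(T_{x,k}-a2^k)_++\sum_ka2^{k+2}\,1\{\text{test }(x,k)\text{ errs}\}.$$

*Lemma 5.1:* Test $(x,k)$ errs with probability at most $\exp(-2^{k+1})$, and $\mathsf E_\theta\Xi_x\le C\Delta^{-4}$.

*Proof:* An error after $n$ cycles requires some average to deviate by more than $\epsilon_n\le1$. Summing (1) over arms and $n$ proves the first claim.

Let $j_k:=\lceil64\cdot2^k/(c_0\Delta^2)\rceil$, so that $Kj_k\le a2^k$. Choose an integer $j_*\le C\Delta^{-3}$ such that $\log(4Kn^2)\le c_0n\Delta^2/32$ for all $n\ge j_*$.

For $n\ge\max(j_k,j_*)$ we have $\epsilon_n\le\Delta/4$. The test can then continue past cycle $n$ only if some average deviates by at least $\Delta/4$. This has probability at most $2Ke^{-c_0n\Delta^2/16}$. Therefore
$$\mathsf E_\theta(T_{x,k}-a2^k)_+\le K(j_*-j_k)_++C\Delta^{-2}\exp(-2^{k+2}).$$
At most $\log_2j_*$ indices satisfy $j_k<j_*$. Summing over $k$ finishes the proof. ∎

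*Lemma 5.2:* Let $V$ be the total number of exploitation times at which an inferior arm is pulled. Then $\mathsf E_wV\le C$.

*Proof:* Put $D_t^\pi(x):=\sum_{\tau\le t:X_\tau=x}p_\tau^\pi$ and
$$V_{x,k,\pi}:=\sum_t1\big\{X_t=x,\ D_t^\pi(x)\le\exp(2^k),\ \pi(x)\ne M_\theta(x)\big\}.$$
Conditioning the $t$th term on $Z_t^\pi$ gives
$$\mathsf E_wV_{x,k,\pi}=\mathsf E_w\sum_tp_t^\pi\,1\{X_t=x,\ D_t^\pi(x)\le\exp(2^k)\}\le\exp(2^k).$$

On $\{\Gamma\le\kappa\}$, (5) implies $\bar p_t^\pi\ge p_t^\pi$ for all $t$ and $\pi$. An inferior exploitation can only follow an erroneous test. Step 2 thus yields
$$V\,1\{\Gamma\le\kappa\}\le\sum_{x,k,\pi}1\{\text{test }(x,k)\text{ errs}\}\,V_{x,k,\pi}.$$
Given $\theta$, the two factors on the left are independent, and so are the two factors in each summand. Hence
$$\tfrac12\,\mathsf E_wV\le|\mathbf X|K^{|\mathbf X|}\sum_k\exp(-2^{k+1})\exp(2^k)\le C.\qquad∎$$

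### D. Stability of the Doubt

From here to the end of Section V, an omitted superscript means $\pi=M_\theta$. Fix an integer $m\ge1$, and call $x$ *large at* $\tau$ if $n_\tau(x)\ge m^{14}$. Define
$$D_t^{(m)}:=\sum_{\tau\le t}\ \sup_z\,p_\tau(S_\tau+z).$$
The supremum is over vectors $z$ with $\|z\|_1\le m^2$ that are supported on the values large at $\tau$.

*Lemma 5.3:* There are numbers $\beta_m(\theta)$, with $\sum_\theta w(\theta)\beta_m(\theta)\le Cm^{-2}$, such that for all finite $t$ and all $\ell>0$,
$$\mathsf P_\theta\big(D_t\le\ell,\ D_t^{(m)}>33|\mathbf X|\ell\big)\le\beta_m(\theta).$$

*Proof:* Let $\rho_\tau$ be the posterior given $Z_\tau^\pi$. Put
$$B_\tau(z):=\sum_\lambda\rho_\tau(\lambda)\exp\big((\eta^\pi_\lambda-\eta^\pi_\theta)\cdot z\big).$$
Let $A_\tau(z)$ be the same sum restricted to $M_\lambda(X_\tau)\ne\pi(X_\tau)$. Both functions are convex, and $p_\tau(S_\tau+z)=A_\tau(z)/B_\tau(z)$.

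*(a) The denominator is nearly constant.* Let $\mathbf e_x$ denote the coordinate vectors. Let $\mathcal G$ be the event that $B_\tau(\pm m^4\mathbf e_x)\le2$ for all $\tau$ and all $x$ large at $\tau$. By the Cauchy–Schwarz inequality, $B_\tau(z)B_\tau(-z)\ge1$. Together with convexity, this shows that on $\mathcal G$,
$$\tfrac12\le B_\tau(z)\le2 \tag{6}$$
for every $z$ supported on large values with $\|z\|_1\le m^4$.

To bound the probability of $\mathcal G^c$, fix any policy $\pi$ and work under $\mathsf P_w$. Put $\gamma:=\min(1,\min_J\psi''/8)$. Let $\mathcal H^\pi$ be the event that, for some $\tau$ and some $x$ large at $\tau$,
$$|S^\pi_\tau(x)/n_\tau(x)-\mu_\theta(x,\pi(x))|>\gamma m^{-4}.$$
Applying (1) conditionally on $\theta$ and $\{X_\tau\}$ gives $\mathsf P_w(\mathcal H^\pi)\le2|\mathbf X|e^{-c_0\gamma^2m^6}$. By Doob's maximal inequality, the event
$$\mathcal K^\pi:=\Big\{\sup_\tau\mathsf P_w(\mathcal H^\pi\mid Z_\tau^\pi)>\tfrac12e^{-bm^4}\Big\}$$
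has probability at most $2e^{bm^4}\mathsf P_w(\mathcal H^\pi)$.

Suppose neither event occurs and $x$ is large at $\tau$. If $|\eta^\pi_\lambda(x)-\eta^\pi_\theta(x)|>m^{-4}/4$, the two means differ by more than $2\gamma m^{-4}$. The mean under $\lambda$ is then more than $\gamma m^{-4}$ from the current average. The posterior mass of such $\lambda$ is therefore at most $\mathsf P_w(\mathcal H^\pi\mid Z_\tau^\pi)\le\frac12e^{-bm^4}$. It follows that
$$B_\tau(\pm m^4\mathbf e_x)\le e^{1/4}+\tfrac12<2.$$
A union bound over policies now gives
$$\sum_\theta w(\theta)\mathsf P_\theta(\mathcal G^c)\le C\exp(bm^4-c_0\gamma^2m^6)\le Cm^{-2}. \tag{7}$$

*(b) A small shift rarely crosses a given level.* Fix $x$ and $\mathbf e\in\{\mathbf e_x,-\mathbf e_x\}$. For $j=0,\dots,m^2$, set
$$F_j:=\sum_\tau p_\tau(S_\tau+jm^2\mathbf e),\qquad f_j:=\sum_\tau A_\tau(jm^2\mathbf e).$$
Both sums run over the $\tau\le t$ at which $x$ is large. For $0\le j<m^2$, let
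$$\mathcal E_j:=\{F_j\le\ell,\ F_{j+1}>4\ell\}.$$
On $\mathcal G$, (6) shows that $\mathcal E_j$ implies $f_j\le2\ell<f_{j+1}$. The sequence $(f_j)$ is convex, so this happens for at most one $j$. Thus
$$\sum_{j<m^2}\mathsf P_\theta(\mathcal E_j)\le1+m^2\,\mathsf P_\theta(\mathcal G^c).$$

Now condition on $\{X_\tau\}$. If $x$ is not large at $t$, all the $\mathcal E_j$ are empty. Otherwise let $\sigma$ be the sum of the first $m^{14}$ rewards at $x$ in the record. The pair $(F_0,F_1)$ is a function of $\sigma$ and of rewards independent of $\sigma$. The pair $(F_j,F_{j+1})$ is the same function with $\sigma$ shifted by $\pm jm^2$. By *R2*,
$$|\mathsf P_\theta(\mathcal E_j)-\mathsf P_\theta(\mathcal E_0)|\le c\,m^4/m^7.$$
Averaging over $j$, we obtain
$$\mathsf P_\theta(\mathcal E_0)\le cm^{-2}+\mathsf P_\theta(\mathcal G^c). \tag{8}$$

*(c) All shifts at once.* Suppose that $\mathcal G$ holds, that $D_t\le\ell$, and that $\mathcal E_0$ fails for all $2|\mathbf X|$ choices of $\mathbf e$. Then $F_1\le4\ell$ for every choice.

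If no value is large at $\tau$, the corresponding term of $D_t^{(m)}$ is $p_\tau$. Otherwise every admissible $z$ lies in the convex hull of the points $\pm m^2\mathbf e_x$ with $x$ large. By convexity of $A_\tau$ and (6),
$$p_\tau(S_\tau+z)\le4\sum_{x\text{ large}}\ \sum_\pm p_\tau(S_\tau\pm m^2\mathbf e_x).$$
Summing over $\tau$ gives $D_t^{(m)}\le\ell+32|\mathbf X|\ell$. In view of (7) and (8), we may take
$$\beta_m(\theta):=C\big(m^{-2}+\mathsf P_\theta(\mathcal G^c)\big).\qquad∎$$

Inequality (3) allows these shifts to multiply the doubt by $e^{bm^2}$. At any fixed level, the lemma replaces that factor by a constant, outside an event whose probability is summable in $m$. The insensitivity of a sufficient statistic to a few extra samples also underlies sample amplification [15].

### E. Proof of Theorem 5.1

By monotone convergence we may take $t$ finite. Let $N(t)$ count the times $\tau\le t$ that are missed for $M_\theta$. These are the test times and the inferior exploitations, so $T_{inf}(t)\le N(t)$.

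We claim that the number of test times at $x$ through time $t$ is at most
$$\Xi_x+4a\log(1+\bar D_t(x)). \tag{9}$$
Suppose the last test started at $x$ is $(x,k+1)$. The number in question is at most $a2^{k+2}+\sum_j(T_{x,j}-a2^j)_+$. If $k=0$ or test $(x,k)$ erred, this is at most $\Xi_x$. Otherwise Step 3 was taken with $i=M_\theta(x)$, so $\bar D_t(x)>\exp(2^k)$. This proves (9).

Put $h:=4a|\mathbf X|$, $U:=V+\sum_x\Xi_x$ and $\bar D_t:=\sum_x\bar D_t(x)$. By (9), at every time,
$$N(t)\le U+h\log(1+\bar D_t). \tag{10}$$
Since $\bar D_{\tau-1}(x)\le n_\tau(x)$, (9) also gives, for every $m$ and $\tau$,
$$\sum_{x\text{ not large at }\tau}d_\tau(x)\le U+14h\log m. \tag{11}$$

Let $\Gamma':=1+\kappa+\Gamma$ and $\ell:=e^{m/(2h)}$. Suppose that
$$N(t)\ge m,\qquad\Gamma'\le m,\qquad D_t^{(m)}\le33|\mathbf X|\ell .$$
Let $t'\le t$ be the first time with $N(t')=m$.

For $\tau\le t'$, every $s$ allowed in (4) satisfies $|s(x)-S_\tau(x)|\le\Gamma'd_\tau(x)$, by (5). The part of $s-S_\tau$ on large values therefore has $\ell_1$ norm at most $m^2$. Applying (3) and (11) to the remaining part gives
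$$\bar D_{t'}\le\exp\big(b\Gamma'(U+14h\log m)\big)\,D_t^{(m)}.$$
Substituting this in (10) at time $t'$, we get
$$m\le U+h\log(34|\mathbf X|)+\frac m2+hb\Gamma'(U+14h\log m).$$
Since $\log m\le3m^{1/3}$, it follows that
$$m\le W:=C\big(h\Gamma'U+h^3\Gamma'^{3/2}\big).$$
Taking $C\ge1$, we also have $m\le W$ whenever $\Gamma'>m$. Lemma 5.3 now yields
$$\mathsf P_\theta(N(t)\ge m)\le\mathsf P_\theta\big(2h\log(1+D_t)\ge m\big)+\beta_m(\theta)+\mathsf P_\theta(W\ge m).$$
Summing over $m\ge1$ gives
$$\mathsf E_\theta N(t)\le2h\,\mathsf E_\theta\log(1+D_t)+\sum_m\beta_m(\theta)+\mathsf E_\theta W .$$

Given $\theta$, the variables $\Gamma'$ and $U$ are independent, and $\mathsf E_\theta\Gamma'^2\le C$. Lemma 5.1 thus gives $\mathsf E_\theta W\le C\Delta^{-6}(1+\mathsf E_\theta V)$. Set
$$v(\theta):=C(1+\mathsf E_\theta V)+\sum_m\beta_m(\theta).$$
Lemmas 5.2 and 5.3 show that $\sum_\theta w(\theta)v(\theta)\le C$. Finally, $2h=520K|\mathbf X|/(c_0\Delta^2)$. ∎

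## VI. NECESSARY AND SUFFICIENT CONDITIONS

### A. Formulation

Let $L_\tau(\theta,\lambda)$ be the likelihood of the record $Z_\tau^{M_\theta}$ under $\lambda$, divided by its likelihood under $\theta$. It includes the ratio $G_\lambda/G_\theta$ of the side observations. Under $\mathsf P_\theta$ it is a nonnegative supermartingale with mean at most one. Define
$$\Lambda_t(\theta,\lambda):=\sum_{\tau\le t}L_\tau(\theta,\lambda)\,1\{M_\lambda(X_\tau)\ne M_\theta(X_\tau)\}.$$

*Theorem 6.1 (Bounded Regret):* For arbitrary $\Theta$ and $\{G_\theta\}$, the following are equivalent.

1. Bounded regret is achievable.
2. There is a function $r:\Theta\to[0,\infty)$ such that $\Phi_\infty(w)\le\sum_\theta w(\theta)r(\theta)$ for all finitely supported priors $w$.

If $\Theta$ is countable, both are equivalent to the following.

3. For all $\theta,\lambda\in\Theta$, we have $\mathsf E_\theta\log\big(1+\Lambda_\infty(\theta,\lambda)\big)<\infty$.

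*Theorem 6.2 (Optimal Order):* Suppose $\Delta:=\inf_\theta\Delta_\theta>0$. Let $\Phi_t^*$ be the supremum of $\Phi_t(w)$ over finitely supported priors. For every $t\le\infty$,
$$\frac{\Phi_t^*}{c}\ \le\ \inf_\phi\sup_\theta\mathsf E_\theta T_{inf}(t)\ \le\ \frac{cK|\mathbf X|}{\Delta^2}\,\Phi_t^*+\frac C{\Delta^6}.$$

If $\Theta$ is finite, put $\Psi_t(\theta):=\max_\lambda\mathsf E_\theta\log(1+\Lambda_t(\theta,\lambda))$. One rule achieves $\mathsf E_\theta T_{inf}(t)=O(1+\Psi_t(\theta))$ for all $\theta$ and $t$. Conversely, every rule satisfies
$$\Psi_t(\theta)\le c\,\mathsf E_\theta T_{inf}(t)+\log\Big(1+\max_\lambda\mathsf E_\lambda T_{inf}(t)\Big)+3 .$$

In a finite family, a rule can therefore improve on the order $\Psi_t(\theta)$ at $\theta$ only by paying an amount exponential in $\Psi_t(\theta)$ elsewhere.

### B. Two Lemmas

The first lemma is the usual minimax and compactness argument of statistical decision theory.

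*Lemma 6.1:* Let $t\le\infty$ and $u:\Theta\to[0,\infty)$. Suppose that for each finitely supported $w$, some rule has $\mathsf E_wT_{inf}(t)\le\sum_\theta w(\theta)u(\theta)$. Then some rule has $\mathsf E_\theta T_{inf}(t)\le u(\theta)$ for all $\theta$.

*Proof:* Describe a rule by the functions $f_\tau(x_1,\dots,x_\tau,i_1,\dots,i_\tau,y_1,\dots,y_{\tau-1})$. Here $f_\tau$ is the product of the conditional probabilities of choosing $i_1,\dots,i_\tau$ along that history.

Up to null sets of the product of counting measures and copies of $\nu$, these sequences are characterized by
$$f_0=1,\qquad 0\le f_\tau\le1,\qquad \sum_{i_\tau}f_\tau=f_{\tau-1}.$$
Indeed, the rule is recovered from the ratios $f_\tau/f_{\tau-1}$. The sequences form a convex set, compact in the product of the weak-* topologies of $L^\infty$. For finite $\tau$, the function $\mathsf E_\theta T_{inf}(\tau)$ is continuous and affine on this set.

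Fix finitely many configurations and a finite $\tau\le t$. The attainable vectors $(\mathsf E_\theta T_{inf}(\tau))_\theta$ form a compact convex set. If none were coordinatewise at most $u$, a separating hyperplane would give a prior violating the hypothesis.

Hence the closed sets $\{\mathsf E_\theta T_{inf}(\tau)\le u(\theta)\}$, for $\theta\in\Theta$ and finite $\tau\le t$, have the finite intersection property. A common point is the required rule. ∎

*Lemma 6.2:* For $\theta,\lambda$ in the support of $w$,
$$\mathsf E_\theta\log\big(1+w(\lambda)\Lambda_t(\theta,\lambda)\big)\le1+\mathsf E_\theta\log(1+D_t),$$
$$\mathsf E_\theta\log(1+D_t)\le\log\frac1{w(\theta)}+\sum_{\lambda'}\mathsf E_\theta\log\big(1+w(\lambda')\Lambda_t(\theta,\lambda')\big).$$

*Proof:* The posterior mass of $\lambda$ is $w(\lambda)L_\tau(\theta,\lambda)/H_\tau$, where $H_\tau:=\sum_{\lambda'}w(\lambda')L_\tau(\theta,\lambda')$.

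Put $H:=\max(1,\sup_\tau H_\tau)$. The maximal inequality gives $\mathsf P_\theta(H>y)\le1/y$, so $\mathsf E_\theta\log H\le1$. The first claim follows from $1+w(\lambda)\Lambda_t\le H(1+D_t)$.

The second follows from $H_\tau\ge w(\theta)$ and the subadditivity of $y\mapsto\log(1+y)$. ∎

### C. Proofs of the Theorems

*Proof of Theorem 6.1:* (1 ⇒ 2) Take $r(\theta):=c\,\mathsf E_\theta T_{inf}(\infty)$ in Theorem 4.1.

(2 ⇒ 1) Given a finitely supported $w$, put $z:=\sum_\theta w(\theta)\Delta_\theta^{-6}$ and $w'(\theta):=w(\theta)\Delta_\theta^{-6}/z$. The rule of Theorem 5.1 for $w'$ satisfies
$$\mathsf E_wT_{inf}(\infty)\le Cz\big(\Phi_\infty(w')+1\big)\le\sum_\theta w(\theta)\,C\Delta_\theta^{-6}\big(r(\theta)+1\big).$$
Now apply Lemma 6.1.

(1 ⇒ 3) Apply Theorem 4.1 and Lemma 6.2 to the uniform prior on $\{\theta,\lambda\}$.

(3 ⇒ 1) Enumerate $\Theta$ as $\theta_1,\theta_2,\dots$. By dominated convergence, for each $j\ge2$ we can choose $w(\theta_j)\in(0,2^{-j}]$ such that
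$$\mathsf E_{\theta_i}\log\big(1+w(\theta_j)\Lambda_\infty(\theta_i,\theta_j)\big)\le2^{-j}\qquad\text{for all }i<j.$$
Give $\theta_1$ the remaining mass. By Lemma 6.2, $\mathsf E_\theta\log(1+D_\infty)<\infty$ for every $\theta$. Theorem 5.1 supplies the rule. ∎

*Proof of Theorem 6.2:* The minimax bounds follow from Theorems 4.1 and 5.1 and Lemma 6.1 with constant $u$.

For finite $\Theta$, apply Theorem 5.1 and Lemma 6.2 to the uniform prior. For the converse, apply the second part of Theorem 4.1 and Lemma 6.2 to uniform two-point priors. The additive constant is $1+2\log2<3$. ∎

## VII. THREE KINDS OF SIDE OBSERVATIONS

### A. Direct Information

*Example 1:* Let $\Theta=\{-1,1\}$, with unit-variance Gaussian rewards. Arm 1 has mean $0$ and arm 2 has mean $\theta$. Let $X_t=0$ for $t\le\sigma$ and $X_t=\theta$ afterwards, where $\sigma$ is a finite random time whose law does not depend on $\theta$.

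Here $\Lambda_\infty(-1,1)=\sigma$. In the other direction,
$$\mathsf E_1\sqrt{\Lambda_\infty(1,-1)}\le\sum_\tau\mathsf E_1\sqrt{L_\tau(1,-1)}\le\sum_\tau e^{-(\tau-1)/2}<\infty. \tag{12}$$
So bounded regret is achievable if and only if $\mathsf E\log(1+\sigma)<\infty$.

A rule that learns only from the side observations, as in [3, Section IV], has $\mathsf E_{-1}T_{inf}(\infty)+\mathsf E_1T_{inf}(\infty)\ge\mathsf E\sigma$. Separating learning from control thus requires a first moment where a logarithmic moment suffices.

### B. Rare Side Observations

Let $\Theta=\{-1,1\}$ and $\mathbf X=\{0,1\}$, again with unit-variance Gaussian rewards. Arm 1 has mean $0$ and arm 2 has mean $\theta+2x$. This is a two-point version of Woodroofe's model. At $x=1$, arm 2 is best under both configurations.

Fix $\alpha>0$ and put $u_n:=\sqrt{\alpha n\log n}$. The side sequence is deterministic. Its $n$th block is a single $1$ followed by $g_n:=\lceil\exp(2n-2u_n)\rceil$ zeros. For every $\alpha$, the number of ones by time $t$ is $(\frac12+o(1))\log t$.

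*Theorem 7.1:* If $\alpha>1$, bounded regret is achievable. If $\alpha<1$,
$$\inf_\phi\max_\theta\mathsf E_\theta T_{inf}(t)=(\log t)^{(1-\alpha)/2+o(1)}.$$
For every $\alpha$, the myopic maximum likelihood rule has $\mathsf E_1T_{inf}(t)\ge t^{3/4-o(1)}$.

*Proof:* Inequality (12) still holds. By Theorem 6.2, the first two claims therefore concern only $\Psi_t(-1)$. Implied constants may depend on $\alpha$.

At the end of block $N$, under $\theta=-1$,
$$\Lambda_t(-1,1)=\sum_{n\le N}g_ne^{-2n+2W_n}\asymp\sum_{n\le N}e^{2(W_n-u_n)},$$
where $W_n$ is a standard Gaussian random walk. Keeping only the last term gives
$$\Psi_t(-1)\ge2\mathsf E(W_N-u_N)_+-O(1)=N^{(1-\alpha)/2+o(1)}-O(1).$$
Since $\sum n^{-2}<\infty$, we also have
$$\Psi_t(-1)\le O(1)+2\mathsf E\max_{n\le N}(W_n-u_n+\log n)_+ .$$

Fix $0<\alpha'<\alpha$ and $q>1$. For large $k$ and $q^{k-1}<n\le q^k$,
$$u_n-\log n\ge\sqrt{\alpha'q^{k-1}k\log q}.$$
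Integrate the bound $\mathsf P(\max_{n\le q^k}W_n>y)\le\exp(-y^2/(2q^k))$ above this level. It shows that this range of $n$ contributes $O(q^{k(1-\alpha'/q)/2})$ to the expected maximum.

Sum over $k\le1+\log_qN$, with $\alpha'/q$ close to $\alpha$. The sum is bounded if $\alpha>1$, and is at most $N^{(1-\alpha)/2+o(1)}$ if $\alpha<1$. Monotonicity handles the times inside blocks.

For the myopic rule, take $\theta=1$. Let $\xi_j\sim\mathcal N(1,1)$ be the reward at the $j$th one, minus $2$. If the first $N$ partial sums of the $\xi_j$ are negative, the rule pulls arm 1 at every zero of the first $N$ blocks.

Under mean-zero increments, this event has probability $\binom{2N}{N}4^{-N}\asymp N^{-1/2}$, by the Sparre Andersen theorem. Requiring also $\sum_{j\le N}\xi_j\ge-N^{2/3}$ does not change that order. Changing measure to mean one leaves probability at least $e^{-N/2-o(N)}$. Thus
$$\mathsf E_1T_{inf}(t)\ge g_Ne^{-N/2-o(N)}=t^{3/4-o(1)}.\qquad∎$$

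For every $\alpha>0$, the series $\sum_t\exp(-c\,n_t(1))$ converges if and only if $c\ge2$. No test of that form detects the threshold $\alpha=1$, which comes from the fluctuations of the evidence.

### C. Evenly Distributed Side Observations

Suppose $G_\theta$ does not depend on $\theta$. Suppose also that $\{X_\tau\}$ is evenly distributed in probability series [3], meaning that for some $\delta>0$,
$$\sum_t\mathsf P\big(n_{t+1}(x)<\delta t\big)<\infty\qquad\text{for all }x.$$
Write $\mu_\lambda^\pi:=(\mu_\lambda(x,\pi(x)))_{x\in\mathbf X}$, and put
$$\mathbf P_\pi:=\{\mu_\lambda^\pi:M_\lambda=\pi\},\qquad\mathbf Q_\pi:=\{\mu_\lambda^\pi:M_\lambda\ne\pi\}.$$
Condition 2 of Theorem 6.1 then becomes a topological criterion, of the kind found by Dembo and Peres for hypothesis testing [16].

*Corollary 7.1:* Bounded regret is achievable if and only if, for every $\pi$, the sets $\mathbf P_\pi$ and $\mathbf Q_\pi$ lie in disjoint $F_\sigma$ subsets of $\mathbf R^{\mathbf X}$.

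*Proof:* Assume condition 2, and fix $\pi$. Let $\mathbf P_{\pi,j}$ and $\mathbf Q_{\pi,j}$ be the parts arising from configurations with $r\le j$.

Suppose their closures meet. Then there are such configurations $\theta_k,\lambda_k$ with $M_{\theta_k}=\pi$ and $\mu^\pi_{\theta_k}-\mu^\pi_{\lambda_k}\to0$. Along a subsequence, $M_{\lambda_k}(x)\ne\pi(x)$ for a fixed $x$. For each $\tau$, $L_\tau(\theta_k,\lambda_k)\to1$ in probability. The uniform two-point priors therefore give
$$j\ge\tfrac12\mathsf E\log\big(1+n_{t+1}(x)/2\big)\qquad\text{for every }t.$$
This is impossible, since $x$ appears infinitely often. So the closures are disjoint. They increase with $j$, and their unions are the required sets.

Conversely, fix $\pi$. We may assume that both sets are nonempty, since otherwise $\pi$ contributes nothing to $\Phi_\infty$. Cover them by increasing sequences of nonempty compact sets $F_j$ and $F'_j$ with $F_j\cap F_j'=\emptyset$. Let $j(t)\to\infty$ so slowly that the sup-norm distance between $F_{j(t)}$ and $F'_{j(t)}$ is eventually at least $t^{-1/4}$.

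Test whether $M_\theta=\pi$ by choosing the set nearer to the vector of averages in $Z_t^\pi$. Under each fixed $\lambda$ and for large $t$, an error requires a missing value or a deviation of at least $t^{-1/4}/2$. By (1) and even distribution, the error probabilities have a finite sum $r_\pi(\lambda)$.

Let $y_t:=\mathsf P_w(M_\theta=\pi\mid Z_t^\pi)$. Then
$$\mathsf E_w\big[1\{M_\theta=\pi\}\,p_t^\pi\big]\le\mathsf E_w[y_t(1-y_t)]\le\mathsf E_w\min(y_t,1-y_t).$$
The last expression is the Bayes error, so it is at most the error probability of our test. Summing over $t$ and $\pi$ gives condition 2 with $r=\sum_\pi r_\pi$. ∎

*Example 2:* Take a single side value, $\Theta=[0,1]$, and Gaussian rewards. Arm 1 has mean $\theta$. Arm 2 has mean $2$ if $\theta$ is rational and $-1$ otherwise, in the spirit of Cover [17].

Every pair satisfies condition 3, by the computation in (12). Yet bounded regret is not achievable, because the irrationals in $[0,1]$ do not form an $F_\sigma$ set. Countability is therefore needed for the pairwise test.

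## VIII. CONCLUSIONS

Under *R1*–*R3*, the order of the optimal regret is determined by the doubt left along the record of the optimal policy. Direct information and even distribution are two ways of keeping that doubt small. Only a logarithmic moment is required, so occasional exploration can keep regret bounded where myopic and separated schemes fail. Table I collects the conditions.

TABLE I. EXACT CONDITIONS FOR BOUNDED REGRET

| Configurations | Side observations | Necessary and sufficient condition |
|---|---|---|
| Arbitrary | Arbitrary | $\Phi_\infty(w)\le\sum_\theta w(\theta)r(\theta)$ for some $r$ and all finitely supported $w$ |
| Countable | Arbitrary | $\mathsf E_\theta\log(1+\Lambda_\infty(\theta,\lambda))<\infty$ for all pairs |
| Arbitrary | Evenly distributed, with law independent of $\theta$ | $\mathbf P_\pi$ and $\mathbf Q_\pi$ lie in disjoint $F_\sigma$ sets for all $\pi$ |

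The boundedness conditions are exact, while the growth rates are determined up to constants. We make no claim about computational efficiency. Infinite $\mathbf X$, ties between best arms, and rewards outside *R2* are not covered.
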